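\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\off}{\mathrm{off}}

\title{Identifying the Output of Conservative Diffusion Fine-Tuning\\ via the Optimal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are often fine-tuned by maximizing a terminal reward with a KL penalty at every denoising step. The main theorem of \citet{uehara2024a} states that, on any design space, the optimal model generates an exponential tilt of the pre-trained distribution. Existing proofs determine the optimizer, either as a sequence of kernels or as a distribution on trajectories, and then marginalize it. We give a simpler proof that needs only the optimal value. Adding a bonus $s$ on a set $A$ of designs raises the score of a policy by $s$ times the probability of generating $A$. Hence, for an optimal policy, this probability is the derivative of the optimal value in $s$. The proof uses Jensen's inequality, one induction and one derivative. It needs no chain rule for KL, no uniqueness of maximizers and no propagation of distributions through the fine-tuned model.
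\end{abstract}

\section{Introduction}

Designing images or biological sequences from offline data calls for a generator whose samples score well and remain valid. A natural target is the distribution of a pre-trained diffusion model, reweighted by the exponential of a cautious reward estimate. The BRAID algorithm of \citet{uehara2024a} pursues this target by reinforcement learning, with a KL penalty on each denoising step. Their main result (Theorem~1 there and here) says that an exact solution of this problem generates exactly the target.

Results of this kind have been proved along two routes. The first solves the soft Bellman equation, characterizes the optimal kernels, and runs a second induction to find their marginals. The second, which is the shortest we know, merges the penalties into one KL divergence between trajectory distributions. It then identifies the unique optimal trajectory distribution and checks that a Markov policy generates it. Both routes describe the whole optimal process in order to learn about its last state.

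Our contribution is a proof that skips this description. We compute the optimal value for an arbitrary bounded reward. We then take any optimal policy, leave it unchanged, and evaluate it on a perturbed reward. With $\hat p_\alpha$ its output distribution and $\hat\pi_\alpha$ the target, this gives
\[
s\,\hat p_\alpha(A)\le\log\bigl(1+(e^s-1)\hat\pi_\alpha(A)\bigr)\qquad\text{for all }s\in\mathbb R,
\]
which forces $\hat p_\alpha(A)=\hat\pi_\alpha(A)$. The complete argument is in Section~\ref{sec:proof} and holds on arbitrary measurable spaces. We also recover the stronger statement on marginals and posteriors from the appendix of \citet{uehara2024a}.

\section{Related Works}

We review the earlier proofs and the sources of our two ingredients.

\paragraph{Proofs via soft Bellman equations.}
\citet{uehara2024a} follow the first route, working in the entropy-regularized MDP framework surveyed by \citet{uehara2024c}. The recursion is that of linearly solvable control \citep{todorov2007}; see \citet{ito2022} and \citet{joshi2026} for continuous state spaces. It yields the classical formula expressing the optimal value as a log-partition function (see also \citealp{dupuis1997}). Our Step~1 is this formula with its standard proof. Unlike the first route, we take nothing from the recursion except the resulting number.

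\paragraph{Proofs on path space.}
\citet{kappen2012} give the second route for finite state spaces. Versions for diffusion models appear in \citet{uehara2024b}, \citet[Section~8]{lu2026}, \citet[Appendix~A.1]{bergmeister2026} and \citet[Appendix~C.2]{passaro2026}, and \citet{tang2024} combines it with a Hamilton--Jacobi equation. These arguments rest on the chain rule for KL or, in continuous time, on Girsanov's theorem. In contrast, we never form a divergence between trajectory distributions.

\paragraph{Differentiating optimal values.}
Our Step~2 is the envelope argument \citep{danskin1966}, in the elementary form of \citet{milgrom2002}, which requires no structure on the feasible set. The same idea gives choice probabilities in discrete choice theory \citep{mcfadden1981}. The closest work in spirit is \citet{mensch2018}. On finite acyclic graphs, they show by backpropagation that the gradient of a smoothed dynamic program is the expected path of a random walk, which has a Gibbs distribution under entropic smoothing. We instead apply the envelope argument once, to the whole planning problem. This avoids the second pass over time and covers every optimal policy on a general space.

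\section{Preliminaries}

We recall the target distribution and the diffusion model of \citet{uehara2024a}, and then explain what has to be proved.

\subsection{Offline Design with a Pre-Trained Model}

Let $\Xcal$ be a measurable space of designs, and let $p_\pre$ be the distribution generated by a pre-trained model. Offline data provide an estimate $\hat r$ of an unknown reward $r:\Xcal\to[0,1]$ and an uncertainty penalty $\hat g\ge0$. In \citet{uehara2024a}, $\hat r$ and $\hat g$ take values in $[0,1]$; we only need them to be bounded and measurable. For $\alpha>0$, the \emph{doubly conservative generative model} is
\begin{equation}\label{eq:target}
\hat\pi_\alpha(dx)=\frac{e^{f(x)}\,p_\pre(dx)}{C},\qquad f=\frac{\hat r-\hat g}{\alpha},\qquad C=\int e^{f}\,dp_\pre .
\end{equation}

\subsection{Diffusion Models}

A policy $p=\{p_t\}_{t=T+1}^1$ is a sequence of Markov kernels. It generates $x_{t-1}\sim p_t(\cdot|x_t)$ for $t=T+1,\dots,1$ and outputs $x_0\in\Xcal$. Here $x_{T+1}$ lies in a one-point space, so $p_{T+1}$ is the initial distribution. The states $x_T,\dots,x_1$ usually lie in $\Xcal$ as well, but we allow each to lie in its own measurable space. We write $\EE_p$ for expectation under $p$, and $\EE_\pre$ for expectation under the pre-trained policy $\{p^\pre_t\}$, whose output distribution is $p_\pre$.

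As usual, $\KL(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $\KL(\mu\|\nu)=\infty$ otherwise. The total penalty of a policy is
\[
K(p)=\sum_{t=1}^{T+1}\EE_p\bigl[\KL\bigl(p_t(\cdot|x_t)\,\|\,p^\pre_t(\cdot|x_t)\bigr)\bigr]\in[0,\infty].
\]
The \emph{global policy class} consists of all policies for which $K(p)$ is defined, meaning that the integrands are measurable in $x_t$. This is no restriction on Euclidean, simplex or countable discrete spaces. All maxima over $p$ below are taken over this class.

\subsection{Challenge: Per-Step Penalties}

The target \eqref{eq:target} maximizes the expected value of $\hat r-\hat g$ minus $\alpha$ times the KL divergence of the \emph{output} from $p_\pre$. Fine-tuning uses the penalty $K(p)$ instead, which is not determined by the output distribution. Moreover, optimal policies need not be unique, since a kernel can be changed at states that are never visited. We must show that all of them nevertheless generate \eqref{eq:target}.

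\section{The Output of Conservative Fine-Tuning}

BRAID solves the planning problem
\begin{equation}\label{eq:plan}
\max_p\ \underbrace{\EE_p[(\hat r-\hat g)(x_0)]}_{\text{conservative reward}}-\underbrace{\alpha K(p)}_{\text{per-step penalties}}
\ =\ \alpha\max_p\bigl\{\EE_p[f(x_0)]-K(p)\bigr\}.
\end{equation}
As in the original formulation, the initial distribution $p_{T+1}$ is optimized along with the other kernels.

\begin{theorem}[{\citealp[Theorem~1]{uehara2024a}}]\label{thm:key}
The maximum in \eqref{eq:plan} is attained. For every maximizer $\hat p$, the distribution $\hat p_\alpha$ of $x_0$ under $\hat p$ satisfies
\[
\hat p_\alpha=\hat\pi_\alpha .
\]
\end{theorem}

\begin{remark}[What is simpler]
Table~\ref{tab:compare} lists the ingredients of each proof. We keep the two that all proofs share and replace the others by one derivative. On a finite space the omitted steps are routine and the path-space proof is already short, so the saving there is modest. It is larger on the general domains that the theorem covers. There, the usual proof of the chain rule requires densities that are jointly measurable in $(x_t,x_{t-1})$. The Bellman route must track null sets, because it determines an optimal kernel only almost everywhere under a distribution that is still unknown. Neither issue arises below.
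\end{remark}

\begin{table}[!h]
\centering\small
\caption{Ingredients of the three proofs.}\label{tab:compare}
\begin{tabular}{lccc}\toprule
 & Soft Bellman & Path space & This paper\\\midrule
Jensen's inequality & yes & yes & yes\\
Attainment of the bound by a Markov policy & yes & yes & yes\\
Chain rule for KL & no & yes & no\\
Characterization of equality in Jensen's inequality & yes & yes & no\\
Optimal distribution of intermediate states or paths & yes & yes & no\\
A derivative in one real variable & no & no & yes\\\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{thm:key}}\label{sec:proof}

\paragraph{Step 1: The optimal value.}
We claim that, for every bounded measurable $u$,
\begin{equation}\label{eq:value}
\max_p\bigl\{\EE_p[u(x_0)]-K(p)\bigr\}=\log\EE_\pre\bigl[e^{u(x_0)}\bigr].
\end{equation}
Fix $x_1$, abbreviate $p_1=p_1(\cdot|x_1)$ and $p_1^\pre=p_1^\pre(\cdot|x_1)$, and let $\rho=dp_1/dp_1^\pre$. Jensen's inequality gives
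\begin{equation}\label{eq:jensen}
\int u\,dp_1-\KL(p_1\|p_1^\pre)=\int\log\frac{e^u}{\rho}\,dp_1\le\log\int e^u\,dp_1^\pre=:\bar u(x_1).
\end{equation}
(If the divergence is infinite, the bound is trivial and $\rho$ is not needed.) The kernel with $\rho=e^{u-\bar u(x_1)}$ attains the bound at every $x_1$.

The objective in \eqref{eq:value} involves $p_1$ only through the mean of the left side of \eqref{eq:jensen}, and the distribution of $x_1$ does not depend on $p_1$. Maximizing over $p_1$ therefore leaves the same problem with one step fewer and with the bounded reward $\bar u(x_1)$. The right side of \eqref{eq:value} is unchanged, since $\EE_\pre[e^{\bar u(x_1)}]=\EE_\pre[e^{u(x_0)}]$. After $T+1$ such reductions no steps remain, the reward is a constant, and \eqref{eq:value} is trivial.

\paragraph{Step 2: A bonus on a set.}
By \eqref{eq:value}, problem \eqref{eq:plan} has a maximizer. Let $\hat p$ be any maximizer, $A\subseteq\Xcal$ a measurable set and $s\in\mathbb R$. Applying \eqref{eq:value} to $u=f$ and to $u=f+s\mathbf 1_A$, we get
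\begin{align*}
\EE_{\hat p}[f(x_0)]-K(\hat p)&=\log\int e^{f}\,dp_\pre,\\
\EE_{\hat p}[f(x_0)]+s\,\hat p_\alpha(A)-K(\hat p)&\le\log\int e^{f+s\mathbf 1_A}\,dp_\pre .
\end{align*}
Subtracting the first line from the second and using \eqref{eq:target} gives
\[
s\,\hat p_\alpha(A)\le\log\bigl(1+(e^s-1)\hat\pi_\alpha(A)\bigr).
\]
This holds for all real $s$, with equality at $s=0$. Hence the two sides have the same derivative at $s=0$, that is, $\hat p_\alpha(A)=\hat\pi_\alpha(A)$. \qed

\section{Regret Guarantee}

For completeness, we record the statistical consequence that \citet{uehara2024a} draw from Theorem~\ref{thm:key}. Let $p_\off$ be the distribution of the offline designs, and let $\Xcal_\pre$ be the set of valid designs, on which $p_\pre$ is concentrated. Performance is measured by
\[
J_\alpha(\pi)=\EE_{x\sim\pi}[r(x)]-\alpha\KL(\pi\|p_\pre).
\]

\begin{assum}[Calibration]\label{assum:cal}
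With probability at least $1-\delta$ over the offline data, $|\hat r-r|\le\hat g$ on $\Xcal_\pre$.
\end{assum}

\begin{theorem}[{\citealp[Theorem~2]{uehara2024a}}]\label{thm:regret}
Under Assumption~\ref{assum:cal}, with probability at least $1-\delta$, every distribution $\pi\ll p_\off$ with $C_\pi:=\|d\pi/dp_\off\|_\infty<\infty$ satisfies
\[
J_\alpha(\pi)-J_\alpha(\hat p_\alpha)\le2\sqrt{C_\pi}\;\EE_{x\sim p_\off}[\hat g(x)^2]^{1/2}.
\]
\end{theorem}

The factor $C_\pi$ measures how well the data cover the comparator $\pi$, and the last factor measures the uncertainty of the reward model on the data. The proof in Appendix~\ref{app:regret} is their pessimism argument, and we claim no simplification of it.

\section{Summary}

We proved that KL-regularized fine-tuning generates the tilted distribution by computing the optimal value and differentiating it with respect to a bonus on a set. Both steps are classical. Together they give the main theorem of \citet{uehara2024a} for every optimal policy and every design space, without a description of the optimal process.

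\appendix

\section{Remaining Proofs}

\subsection{Marginal and Posterior Distributions}

\citet{uehara2024a} obtain Theorem~\ref{thm:key} from a stronger statement about the intermediate states. Here we deduce that statement from Theorem~\ref{thm:key}. Define
\[
v_t(x)=\alpha\log\EE_\pre\bigl[e^{f(x_0)}\mid x_t=x\bigr],
\]
where the expectation is computed by running the pre-trained kernels from $x$.

\begin{theorem}[{cf.\ \citealp[Theorem~3]{uehara2024a}}]
Let $\hat p$ be any maximizer of \eqref{eq:plan}.
\begin{enumerate}
\item[(a)] For $0\le t\le T$, the distribution of $x_t$ under $\hat p$ has density $e^{v_t(x_t)/\alpha}/C$ with respect to its pre-trained distribution.
\item[(b)] For $1\le t\le T$, any conditional distribution of $x_t$ given $x_{t-1}$ under the pre-trained policy is also one under $\hat p$.
\item[(c)] The function $v_t$ is the soft value function of $\hat p$. That is, the expected reward $(\hat r-\hat g)(x_0)$ minus $\alpha$ times the last $t$ KL terms, given $x_t$, equals $v_t(x_t)$ almost surely under $\hat p$.
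\end{enumerate}
\end{theorem}

\begin{proof}
Take the history $z_t=(x_T,\dots,x_t)$ as the state. Lift each kernel $p_t$, including the pre-trained one, to the kernel that appends $x_{t-1}\sim p_t(\cdot|x_t)$ to $z_t$. Lifting preserves each KL term: a density $\rho(x_{t-1})$ remains a density, and a failure of absolute continuity persists. It therefore preserves the objective, with $f(x_0)$ viewed as a function of $z_0$.

By \eqref{eq:value}, the planning problem on histories has the same maximum $\alpha\log C$ as the original one. So the lift of $\hat p$ is optimal for it. Theorem~\ref{thm:key} now says that $z_0=(x_T,\dots,x_0)$ has density $e^{f(x_0)}/C$ with respect to its pre-trained distribution. Integrating out $x_0,\dots,x_{t-1}$ shows that $z_t$ has density $e^{v_t(x_t)/\alpha}/C$, which gives (a). Likewise, the density of $(x_t,x_{t-1})$ is $e^{v_{t-1}(x_{t-1})/\alpha}/C$. It depends on $x_{t-1}$ alone, which gives (b).

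For (c), apply \eqref{eq:value} to the last $t$ steps started at $x_t=x$. The conditional value of any policy is at most $v_t(x)$, and the kernels from Step~1 attain this value for all $x$ simultaneously. If $\hat p$ fell short with positive probability, substituting these for its last $t$ kernels would increase its finite objective, contradicting optimality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Work on the event in Assumption~\ref{assum:cal}, so that $r-2\hat g\le\hat r-\hat g\le r$ on $\Xcal_\pre$. We may assume $\KL(\pi\|p_\pre)<\infty$, since otherwise $J_\alpha(\pi)=-\infty$. Then both $\pi$ and $\hat\pi_\alpha$ are concentrated on $\Xcal_\pre$. Let $\hat J_\alpha$ denote $J_\alpha$ with $r$ replaced by $\hat r-\hat g$. Inequality \eqref{eq:jensen}, with $u=f$ and reference distribution $p_\pre$, shows that $\hat\pi_\alpha$ maximizes $\hat J_\alpha$. Hence
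\[
J_\alpha(\pi)-2\EE_{x\sim\pi}[\hat g(x)]\le\hat J_\alpha(\pi)\le\hat J_\alpha(\hat\pi_\alpha)\le J_\alpha(\hat\pi_\alpha)=J_\alpha(\hat p_\alpha),
\]
where the last equality is Theorem~\ref{thm:key}. Finally,
\[
\EE_{x\sim\pi}[\hat g(x)]^2\le\EE_{x\sim\pi}[\hat g(x)^2]\le C_\pi\,\EE_{x\sim p_\off}[\hat g(x)^2],
\]
which completes the proof. \qed

\end{document}
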